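# Polynomial Relative Error Bounds for Robust Continuous-Time Linear Programming Problems with Nonnegative Log-Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu discretized continuous-time linear programming problems with time-dependent matrices and budgeted uncertainty. His error formula has no rate and contains a factor exponential in the horizon. We prove a new error bound, which gives convergence for piecewise continuous data with nonnegative constraint coefficients and right-hand sides under Levinson's condition. If all data are nonnegative and piecewise log-Lipschitz, the relative error with $n$ subintervals is $O(p^2G^2/n)$. Here $p$ is the number of constraints, $G$ is the exponent of the old factor plus logarithms of the data bounds and the reciprocal optimal value, and the implied constant is polynomial in the log-Lipschitz constant and the number of pieces. If the right-hand sides are bounded away from zero and an optimal solution is bounded, Levinson's condition can be dropped and $G$ is purely logarithmic. The order $G^2/n$ is optimal for step functions. For piecewise polynomial data with nonnegative Bernstein coefficients, right-hand sides bounded away from zero and a given bound on the solution, we obtain a fully polynomial approximation scheme. Without the given bound, no such scheme exists unless P = NP, even for constant data.

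**Keywords:** approximation scheme; continuous-time linear programming; error bound; robust optimization

**MSC:** 90C05; 90C17; 90C48; 90C60

## 1. Introduction

Continuous-time linear programming goes back to Bellman's bottleneck processes [1], in which activities are limited by stocks that earlier activities have built up. Tyndall [2] proved a duality theorem for constant matrices. Levinson [3] treated the time-dependent problem

$$\max\int_0^T a(t)\cdot z(t)\,dt\quad\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\quad z(t)\ge0 .$$

Wu developed a discretization method for this problem [4] and for its counterpart under interval uncertainty [5]. In [6], he extended it to the budgeted uncertainty of Bertsimas and Sim [7].

The main approximation result of [6] is its Theorem 3. It asserts that the optimal value $V$ and the value of a linear program $(\mathrm P_n)$ on $n$ subintervals satisfy $0\le V-V(\mathrm P_n)\le\varepsilon_n$, with $\varepsilon_n\to0$. No rate is given. The formula for $\varepsilon_n$ contains a factor of the type $\exp(\nu T/\sigma)$, where $\nu$ bounds a norm of $K$ and $\sigma$ bounds the positive entries of $B$ from below. This factor describes the fastest conceivable growth and may be exponentially larger than $V$. Moreover, $\varepsilon_n$ need not tend to zero when the budgets are active (Remark 2).

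There are several other approaches. Bampou and Kuhn [8] proved convergence of polynomial approximations under Slater-type conditions. For separated problems, Fleischer and Sethuraman [9] obtained approximation schemes of polynomial size, and Fleischer and Skutella [10] did so for flows over time. We know of no corresponding result for bottleneck problems, where production is reinvested and errors compound.

This paper replaces the exponential factor by a polynomial one. For nonnegative, piecewise log-Lipschitz data and $V>0$, Theorem 2 gives

$$0\le\frac{V-V(\mathrm P_n)}{V}\le \text{const}\cdot\frac{p^2G^2}{n}.$$

The constant is polynomial in the number of pieces and in the log-Lipschitz constant measured on the unit interval. It does not depend on the budgets or on the number of activities. Under the condition on $B$ used in [3,6], $G$ is $\nu T/\sigma$ plus a logarithmic term. If instead $c$ is bounded away from zero and an optimal solution is bounded by $Z$, then $\sigma$ disappears, and $G$ depends only logarithmically on $\nu T$ and $Z$.

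The proof executes a given solution on a different clock, which runs slowly whenever some stock grows quickly. The remaining infeasibility is small relative to the stocks. It is removed by scaling the solution down slightly each time a stock doubles. Trading time for feasibility is an idea used in [10], and our clock is an instance of the equidistribution principle for meshes [11]. Our hardness proof uses the difficulty of deciding the sign of a sparse trigonometric polynomial, an idea found in Plaisted [12] and Bell et al. [13].

In Section 2, we formulate the problem, and in Section 3 its discretization. In Section 4, we derive the error bound. In Section 5, we deduce the rate and show that it is sharp. In Section 6, we give the computational procedure and the hardness theorem.

## 2. Robust Continuous-Time Linear Programming Problems

We take $T=1$. A general horizon is reduced to this case by multiplying $a$ and $K$ by $T$. Fix breakpoints $0=d_0<\dots<d_r=1$, and call the open intervals between them *pieces*.

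For $1\le i\le p$ and $1\le j\le q$, the *data functions* are $a_j^0,a_j^1,c_i,B_{ij}^0,B_{ij}^1$ on $[0,1]$ and $K_{ij}^0,K_{ij}^1$ on $[0,1]^2$. The superscript 0 marks nominal values and the superscript 1 marks worst values. In the notation of [6],

$$a^1=a^{(0)}-\widehat a,\qquad B^1=B^{(0)}+\widehat B,\qquad K^1=K^{(0)}-\widehat K,\qquad c=c^{(0)}-\widehat c .$$

The following condition is assumed throughout.

**(H1)** The data functions are bounded and are uniformly continuous on each piece, or on each product of two pieces. They satisfy $a^1\le a^0$, $c\ge0$, $0\le B^0\le B^1$ and $0\le K^1\le K^0$.

For $\theta\in[0,1]^q$, let $a^\theta$ have the components $(1-\theta_j)a_j^0+\theta_ja_j^1$. Define the rows $B_i^\theta$ and $K_i^\theta$ in the same way, and define $|a|^\theta$ from $|a^0|$ and $|a^1|$. For a budget $\gamma\ge0$, put

$$\Theta(\gamma)=\Big\{\theta\in[0,1]^q:\ \sum_j\theta_j\le\gamma\Big\}.$$

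The letters $\alpha,\theta,\eta$ will range over $\Theta(\gamma^{(a)})$, $\Theta(\gamma_i^{(B)})$ and $\Theta(\gamma_i^{(K)})$, respectively. The robust problem is

$$
\begin{aligned}
(\mathrm{RCLP})\qquad\max\quad&F(z)=\min_\alpha\int_0^1a^\alpha(t)\cdot z(t)\,dt\\
\text{subject to}\quad&B_i^\theta(t)\cdot z(t)\le c_i(t)+\int_0^tK_i^\eta(t,s)\cdot z(s)\,ds\quad\text{for all }t,i,\theta,\eta,\\
&z\in L^2([0,1],\mathbb R_+^q).
\end{aligned}
$$

Its optimal value is $V$. For integer budgets, the vertices of $\Theta(\gamma)$ are the indicators of sets with at most $\gamma$ elements. The problem is then (RCLP2) of [6], which is shown there to be equivalent to (RCLP\*). Setting $z=0$ on a null set satisfies the constraints on that set, so null sets can be ignored.

Fix bounds $\zeta,\nu,\tau$ such that, everywhere,

$$c_i\le\zeta,\qquad\sum_jK_{ij}^0\le\nu,\qquad\sum_j(|a_j^0|+|a_j^1|)\le\tau .$$

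We shall assume **one** of the following two conditions.

**(H2)** No column of $B^0(t)$ is zero. There is $\sigma>0$ such that, for all $i,j,t$, either $B_{ij}^0(t)\ge\sigma$ or $B_{ij}^1(t)=0$.

**(H3)** There are $c_0>0$ and $Z\ge1$ such that $c_i(t)\ge c_0$ for all $i,t$, and $V$ is the supremum of $F$ over the feasible solutions whose components are at most $Z$.

Condition (H2) is Levinson's condition and follows from (A1)–(A4) of [6]. The inequality $c\ge0$ is not listed among those assumptions, but it is used in Proposition 4(ii) of [6], on which Theorem 3 there depends.

Under (H2), every feasible $z$ satisfies $\sigma\max_jz_j(t)\le\zeta+\nu\int_0^t\max_jz_j(s)\,ds$. By Gronwall's inequality, its components are at most

$$Z=\max\{1,(\zeta/\sigma)e^{\nu/\sigma}\},$$

and we use this value of $Z$ in that case. We also put

$$\kappa=1+(1+\tau)\sigma^{-1}e^{\nu/\sigma}\ \text{ under (H2)},\qquad\kappa=1\ \text{ under (H3)}.$$

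The letter $C$ and the symbol $O(\cdot)$ below denote absolute constants, which we have not tried to optimize.

## 3. Discretization

Let $0=e_0<\dots<e_n=1$ contain the breakpoints. The *cell* $E_l=(e_{l-1},e_l)$ has length $h_l$ and midpoint $t_l$. A *discretization* replaces each data function $\varphi$ by a constant $\varphi_l$ on $E_l$, or $\varphi_{lk}$ on $E_l\times E_k$, according to the following rules.

- The constants for $a^0,a^1$ are lower bounds.
- The constants for $c,K^0,K^1$ are nonnegative lower bounds.
- The constants for $B^0,B^1$ are upper bounds, and are zero when the function vanishes on the cell.

The *canonical* discretization uses infima and suprema. Each discretization defines the problem

$$
\begin{aligned}
(\mathrm P_n)\qquad\max\quad&\min_\alpha\sum_{l=1}^nh_l\,a_l^\alpha\cdot y_l\\
\text{subject to}\quad&B_{li}^\theta\cdot y_l\le c_{li}+\sum_{k<l}h_kK_{lki}^\eta\cdot y_k\quad\text{for all }l,i,\theta,\eta,\\
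&y_l\in\mathbb R_+^q .
\end{aligned}
$$

As in [6,7], the identity

$$\max_{\theta\in\Theta(\gamma)}\theta\cdot x=\min\Big\{\gamma u+\sum_jv_j:\ u\ge0,\ v_j\ge0,\ u+v_j\ge x_j\Big\}$$

turns $(\mathrm P_n)$ into a linear program with $O(npq)$ variables and constraints.

**Proposition 1.** *If $y$ is feasible for $(\mathrm P_n)$, then the step function equal to $y_l$ on $E_l$ is feasible for (RCLP) and has at least the same objective value. In particular, $0\le V(\mathrm P_n)\le V$.*

**Proof.** Every coefficient has been rounded in the conservative direction, and the omitted integral over $(e_{l-1},t)$ is nonnegative. Also, $y=0$ is feasible. □

**Remark 1.** In [6], nominal values and deviations are rounded separately, so that $K_{lk}^1=\inf K^{(0)}-\sup\widehat K$. Theorem 1 below applies to this rounding, taken over open cells, whenever these numbers are nonnegative. Nonnegativity cannot be omitted. Take $q=1$, $a=1$ and budgets equal to 1. Let the first row have $B^{(0)}=\widehat B=c=1$ and $K=0$, and let the second have $B=c=0$ and $K^{(0)}=\widehat K=1+s$. Then $V=1/2$, but separate rounding forces $y_l=0$ for all $l<n$. The canonical discretization avoids this difficulty.

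**Definition 1.** Let $\omega,\xi>0$. Two cells are *neighbors* if they are equal or adjacent and lie in the same piece. A discretization is *$(\omega,\xi)$-fine* if the following hold.

(i) Each piece has at least $1/\omega$ cells, and the lengths of neighbors have ratio at most $1+\omega$.

(ii) Each data function satisfies $|\varphi(t)-\varphi_l|\le\omega(|\varphi(t)|+\xi)$ whenever $t$ lies in a neighbor of $E_l$. For kernels, the same inequality holds for $\varphi(t,s)$ and $\varphi_{lk}$ whenever $t$ and $s$ lie in neighbors of $E_l$ and $E_k$.

Thus, $\omega$ is a relative accuracy, and $\xi$ is a level below which only absolute accuracy is required.

Finally, let $b=b(\xi)$ be the least number of intervals, called *blocks*, into which the pieces can be divided so that each of $c_i(t)+\xi$, $K_{ij}^0(t,s)+\xi$ and $K_{ij}^1(t,s)+\xi$ varies by at most a factor 2 as $t$ ranges over a block. Here $s$ is any fixed point of a piece. This number is finite by (H1), and it does not depend on the discretization.

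## 4. Formula of the Error Bound

Fix $0<\xi\le1/q$, an $(\omega,\xi)$-fine discretization, and a feasible solution $z$ whose components are at most $Z$. Put

$$f=qZ\xi,\qquad g=1+\log\Big(1+\frac{\zeta+\nu Z}{f}\Big),\qquad\beta=pg\omega.\tag{1}$$

In Lemmas 1–5, we assume that $\beta$ is smaller than a suitable absolute constant. We say that $E_k$ is *near* $E_l$ if the two cells lie in the same piece and $|k-l|\le2pg+1$.

**Lemma 1.** *If $E_k$ is near $E_l$, then $h_k/h_l=1+O(\beta)$. If $t,t'$ lie in cells near $E_l$, then any two numbers $x,x'$ among $\varphi(t),\varphi(t'),\varphi_l$ satisfy*

$$|x-x'|\le C\beta(|x|+\xi).$$

*The same holds for kernels, with both variables allowed to move. For neighbors, $\beta$ can be replaced by $\omega$.*

**Proof.** For $\omega\le1/2$, two numbers compared in Definition 1(ii) satisfy $|x-x'|\le2\omega(\min\{|x|,|x'|\}+\xi)$. The numbers in the lemma are joined by a chain of $O(pg)$ such comparisons, or $O(1)$ comparisons in the case of neighbors. Along the chain, $|x|+\xi$ changes by a factor of at most $(1+2\omega)^{O(pg)}=1+O(\beta)$. Summing the differences proves the estimate. The lengths are treated in the same way. □

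Let $t(u)$ be the piecewise affine function with $t(l)=e_l$ for $l=0,\dots,n$, extended by constants outside $[0,n]$. Define

$$X_{li}(u)=c_i(t_l)+\min_\eta\int_0^{t(u)}K_i^\eta(t_l,s)\cdot z(s)\,ds,\qquad\Psi_l(u)=2\sum_{i=1}^p\log\Big(1+\frac{X_{li}(u)}f\Big).$$

The number $X_{li}(u)$ is the stock of resource $i$ available in cell $l$ if $z$ has been executed up to time $t(u)$. Both functions are continuous and nondecreasing in $u$, and $0\le\Psi_l\le2pg$.

If $E_{l-1}$ and $E_l$ are neighbors, Lemma 1 and $\xi+qZ\xi\le2f$ give $X_{li}\le(1+C\omega)X_{l-1,i}+C\omega f$, and the same with the two cells interchanged. Hence,

$$|\Psi_l(u)-\Psi_{l-1}(u)|\le Cp\omega\quad\text{for all }u.\tag{2}$$

**Lemma 2.** *There are numbers $0=u_0<\dots<u_n=n$ such that $|u_l-l|\le2pg$, with $u_l=l$ whenever $e_l$ is a breakpoint, and such that*

$$\Delta_l=u_l-u_{l-1}\quad\text{and}\quad D_l=\Psi_l(u_l)-\Psi_l(u_{l-1})\ge0$$

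*satisfy $\Delta_l+D_l=1+O(\beta)$.*

**Proof.** Consider a piece consisting of the cells $l_0+1,\dots,l_1$. Let $A_l$ be the affine function of $l$ with $A_{l_0}=\Psi_{l_0+1}(l_0)$ and $A_{l_1}=\Psi_{l_1}(l_1)$. Then $0\le A_l\le2pg$ on this range. By Definition 1(i), $|A_l-A_{l-1}|\le2\beta$.

Put $u_{l_0}=l_0$. For $l_0<l\le l_1$, define $u_l$ by

$$u_l+\Psi_l(u_l)=l+A_l .$$

The map $u\mapsto u+\Psi_l(u)$ is an increasing bijection of $\mathbb R$, so $u_l$ is uniquely determined. We have $u_{l_1}=l_1$ and $|u_l-l|=|A_l-\Psi_l(u_l)|\le2pg$. By (2), or by the choice of $A_{l_0}$ when $l=l_0+1$,

$$[u_l+\Psi_l(u_l)]-[u_{l-1}+\Psi_l(u_{l-1})]=1+A_l-A_{l-1}+O(p\omega)=1+O(\beta).$$

The left-hand side is $\Delta_l+D_l$. It is positive, so $u_l>u_{l-1}$. □

We let cell $l$ do the work that $z$ does on $J_l=(t(u_{l-1}),t(u_l))$. More precisely, we put

$$y_l=\int_{u_{l-1}}^{u_l}z(t(u))\,du .$$

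Every cell that meets $J_l$ is near $E_l$. Lemma 1 therefore gives

$$h_ly_{lj}=(1+O(\beta))\int_{J_l}z_j(t)\,dt,\qquad h_l\Delta_l=(1+O(\beta))|J_l|.\tag{3}$$

Since $\sum_lh_l=\sum_l|J_l|=1$ and $D_l=1-\Delta_l+O(\beta)$, it follows that

$$\sum_lh_lD_l\le C\beta.\tag{4}$$

**Lemma 3.** *There is an absolute constant $C_1$ such that $\delta=C_1\beta$ satisfies, for all $l,i,\theta,\eta$ and $1\le k\le l$,*

$$c_{li}+\sum_{k'<k}h_{k'}K_{lk'i}^\eta\cdot y_{k'}\ge(1-\delta)X_{li}(u_{k-1})-\delta f,\tag{5}$$

$$B_{li}^\theta\cdot y_l\le(1+\delta)X_{li}(u_{l-1})+\delta f+2D_lf.\tag{6}$$

*The term $2D_lf$ can be omitted if $X_{li}(u_{l-1})\ge f$.*

**Proof.** By Lemma 1, for almost every $s\in J_{k'}$,

$$K_{lk'ij}^\eta\ge(1-C\beta)K_{ij}^\eta(t_l,s)-C\beta\xi .$$

A similar inequality holds for $c_{li}$. We use (3), the nonnegativity of the rounded kernels and $\xi+qZ\xi\le2f$, and sum over $j$ and $k'<k$. This proves (5).

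To prove (6), write $X^-=X_{li}(u_{l-1})$ and $X^+=X_{li}(u_l)$. For almost every $t\in J_l$,

$$B_{li}^\theta\cdot z(t)\le(1+C\beta)B_i^\theta(t)\cdot z(t)+C\beta f\le(1+C\beta)X^++C\beta f .$$

The first inequality is Lemma 1. The second uses the feasibility of $z$, then Lemma 1 to move the first argument of $c$ and $K$ from $t$ to $t_l$, and finally $t\le t(u_l)$. Integrating with respect to $u$ gives

$$B_{li}^\theta\cdot y_l\le(1+C\beta)\Delta_lX^++C\beta f.\tag{7}$$

The inequality $x\le e^{x-1}$ and Lemma 2 imply

$$\Delta_le^{D_l}\le e^{\Delta_l+D_l-1}\le1+C\beta .$$

By the definition of $\Psi_l$, we have $\big((X^++f)/(X^-+f)\big)^2\le e^{D_l}$. Consequently,

$$\Delta_lX^+\le(1+C\beta)(X^-+f)-\Delta_lf\le(1+C\beta)X^-+(D_l+C\beta)f .$$

Substitution in (7) proves (6). If $X^-\ge f$, then

$$\frac{X^+}{X^-}\le1+\frac{2(X^+-X^-)}{X^-+f}\le\Big(\frac{X^++f}{X^-+f}\Big)^2\le e^{D_l}.$$

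In that case $\Delta_lX^+\le(1+C\beta)X^-$, which proves the last assertion. □

**Lemma 4.** *The cells can be divided into $N\le Cbpg$ runs of consecutive cells with the following property. If $k$ is the first index of the run containing $l$, then*

$$X_{li}(u_{l-1})+f\le18\,\big(X_{li}(u_{k-1})+f\big)\quad\text{for all }i.$$

**Proof.** Group the cells according to the block containing their midpoints. In one group, fix an index $l^*$ and put $Y_i=X_{l^*i}+f$. For any $l$ in the group, the definition of a block gives $X_{li}\le2X_{l^*i}+2f$, and the same with $l$ and $l^*$ interchanged. Thus, $X_{li}+f$ and $Y_i$ differ by a factor of at most 3.

Go through the group in increasing order. If the current run started at $k$, start a new run at the first $l$ for which $Y_i(u_{l-1})>2Y_i(u_{k-1})$ for some $i$. Each $Y_i$ is nondecreasing with values in $[f,fe^g]$, so this happens at most $pg/\log2$ times in the group. Within a run, the required inequality holds with the constant $3\cdot2\cdot3$. □

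Number the runs $1,\dots,N$ in increasing order, and let $N(l)$ be the number of the run containing $l$. We may assume $\delta\le1/400$. Define

$$\rho=(1+200\delta)^{-1},\qquad y_l'=\rho^{N(l)}y_l .$$

**Lemma 5.** *The vector $y'$ violates each constraint of cell $l$ by at most $v_l=(45\delta+2D_l)f$. If $c_i(t)\ge f$ for all $i,t$, then $y'$ is feasible for $(\mathrm P_n)$.*

**Proof.** Fix a constraint, and let $k$ be the first index of the run containing $l$. Put $X=X_{li}(u_{l-1})$ and $X'=X_{li}(u_{k-1})$.

On the right-hand side, the term $c_{li}$ and the terms from earlier runs have weights at least $\rho^{N(l)}(1+200\delta)$. The terms from the current run have weight $\rho^{N(l)}$. All these terms are nonnegative. We apply (5) with the indices $l$ and $k$, and then (6) and Lemma 4. The slack of the constraint, divided by $\rho^{N(l)}$, is at least

$$
\begin{aligned}
&(1-\delta)X-\delta f+200\delta\big[(1-\delta)X'-\delta f\big]-(1+\delta)X-\delta f-2D_lf\\
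&\qquad\ge\delta\big[100X'-\tfrac52(X+f)\big]-2D_lf\\
&\qquad\ge\delta(55X'-45f)-2D_lf .
\end{aligned}
$$

This proves the first assertion. If $c_i\ge f$, then $X,X'\ge f$. The term $2D_lf$ is then absent, and the slack is nonnegative. □

To state the error bound, we write

$$F_\varepsilon(z)=\min_\alpha\int_0^1\big(a^\alpha-\varepsilon|a|^\alpha\big)\cdot z\,dt .$$

This is the objective value after every profit coefficient has been worsened by the fraction $\varepsilon$.

**Theorem 1.** *Let $0<\xi\le1/q$, and define $f$ and $g$ by (1). Assume (H1), and assume either (H2), or (H3) with $f\le c_0$. There is an absolute constant $C_0$ such that every $(\omega,\xi)$-fine discretization and every feasible $z$ with components at most $Z$ satisfy*

$$V(\mathrm P_n)\ge F_\varepsilon(z)-\varepsilon\kappa f,\qquad\text{where}\quad\varepsilon=C_0\,b\,p^2g^2\,\omega.\tag{8}$$

*Consequently,*

$$0\le V-V(\mathrm P_n)\le\varepsilon(\tau Z+\kappa f).\tag{9}$$

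*If also $a^1\ge0$, then*

$$0\le V-V(\mathrm P_n)\le\varepsilon(V+\kappa f).\tag{10}$$

**Proof.** If $\beta$ is not small enough for Lemmas 1–5, then $\varepsilon\ge1$ for a suitable $C_0$. In that case $F_\varepsilon(z)\le0\le V(\mathrm P_n)$. We may therefore use the lemmas.

We first construct a feasible solution $y''$ of $(\mathrm P_n)$. Under (H3), take $y''=y'$ and $w_l=0$. Under (H2), define

$$\sigma w_l=v_l+\nu\sum_{k<l}h_kw_k,\qquad y_{lj}''=\max\{y_{lj}'-w_l,0\}.$$

Consider a constraint of cell $l$. If its left-hand side vanishes at $y''$, it is satisfied. Otherwise, some $j$ has $y_{lj}''>0$ and a positive coefficient, which is at least $\sigma$ by (H2). In passing from $y'$ to $y''$, the left-hand side then falls by at least $\sigma w_l$, and the right-hand side falls by at most $\nu\sum_{k<l}h_kw_k$. Hence, $y''$ is feasible by Lemma 5.

The sums $S_l=\sum_{k\le l}h_kw_k$ satisfy $S_l=(1+\nu h_l/\sigma)S_{l-1}+h_lv_l/\sigma$. By (4),

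$$S_n\le\sigma^{-1}e^{\nu/\sigma}\sum_lh_lv_l\le C\sigma^{-1}e^{\nu/\sigma}\beta f.\tag{11}$$

Next, we estimate the objective value. Fix $\alpha$ and put $Q=\int_0^1|a|^\alpha\cdot z\,dt$. Lemma 1 and (3) give

$$\Big|\sum_lh_la_l^\alpha\cdot y_l-\int_0^1a^\alpha\cdot z\,dt\Big|\le C\beta(Q+f),\qquad\sum_{l,j}h_l|a_{lj}^\alpha|y_{lj}\le C(Q+f).$$

We have $0\le y_l-y_l'\le200\delta Ny_l$, so passing from $y$ to $y'$ loses at most $C\beta N(Q+f)$. Since $q\xi\le1$, we also have $\sum_j|a_{lj}^\alpha|\le C(1+\tau)$. By (11), passing from $y'$ to $y''$ loses at most $C\beta\kappa f$. Altogether,

$$\sum_lh_la_l^\alpha\cdot y_l''\ge\int_0^1a^\alpha\cdot z\,dt-C\beta N(Q+\kappa f).$$

Now $\beta N\le Cbp^2g^2\omega$, and $y''$ does not depend on $\alpha$. Taking the minimum over $\alpha$ proves (8).

Finally, $F_\varepsilon(z)\ge F(z)-\varepsilon\tau Z$. If $a^1\ge0$ and $\varepsilon\le1$, then $F_\varepsilon(z)=(1-\varepsilon)F(z)$. Taking the supremum over $z$ and using Proposition 1 proves (9) and (10). For $\varepsilon>1$, inequality (10) is trivial. □

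The exponential constant $\kappa$ multiplies only the level $f$, which enters $g$ through a logarithm. For data that are regular in the relative sense, $f$ can therefore be chosen exponentially small at a polynomial cost.

## 5. Convergence of Approximate Solutions

We call the data *piecewise log-Lipschitz with constant $L$* if each data function is Lipschitz on each piece, or product of pieces, and satisfies $|\partial\varphi|\le L|\varphi|$ almost everywhere in each variable. A function may vanish identically on a piece or product of pieces, and jumps at the breakpoints are unrestricted.

**Theorem 2.** *Assume (H1) and either (H2) or (H3). Divide each piece into $m$ equal cells, so that $n=rm$, and use the canonical discretization.*

*(i) We have $V(\mathrm P_n)\to V$ as $m\to\infty$.*

*(ii) Suppose that $a^1\ge0$, that $V>0$, and that the data are piecewise log-Lipschitz with constant $L$. Then*

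$$0\le\frac{V-V(\mathrm P_n)}V\le\frac{C\,p^2(r+L)(1+L)\,G^2}{m},$$

*where*

$$
G=\begin{cases}\nu/\sigma+\log\big(2+\zeta+\nu+\tau+\sigma^{-1}+V^{-1}\big)&\text{under (H2)},\\[2pt]
\log\big(2+\zeta+\nu+Z+c_0^{-1}+V^{-1}\big)&\text{under (H3)}.\end{cases}
$$

**Proof.** To prove (i), fix any $\xi$ allowed in Theorem 1. By uniform continuity, the discretization is $(\omega,\xi)$-fine with $\omega\to0$ as $m\to\infty$. The other quantities in (9) do not depend on $m$.

To prove (ii), we may assume $m\ge1+L$, since otherwise the right-hand side exceeds 1 for a suitable $C$. Over neighboring cells, each data function varies by a factor of at most $e^{4L/m}$. Hence, for **every** $\xi>0$, the discretization is $(\omega,\xi)$-fine with $\omega=C(1+L)/m$. Any subinterval of a piece whose length times $L$ is at most $1/2$ can serve as a block, so $b\le r+2L$.

Choose $f=\min\{1,V/\kappa\}$ under (H2) and $f=\min\{1,V,c_0\}$ under (H3), and put $\xi=f/(qZ)$. Then $\kappa f\le V$ and $g\le CG$. The result follows from (10). □

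By Proposition 1, these estimates also hold for the objective value of the feasible step function obtained from an optimal solution of $(\mathrm P_n)$. The next result shows that no choice of partition or rounding improves the order $G^2/n$.

**Proposition 2.** *Let $p=q=1$, $a=B=c=1$ and $K=\Lambda\ge1$, without uncertainty. Here $r=1$, $L=0$ and $G$ is of order $\Lambda$. If a feasible step function with $n$ steps has relative error at most $\epsilon\le1/2$, then*

$$n\ge\frac{\Lambda^2}{4\epsilon}-\Lambda .$$

**Proof.** The optimal solution is $e^{\Lambda t}$, so $1+\Lambda V=e^\Lambda$. Letting $t\downarrow e_{l-1}$ in the constraint shows that a feasible step function satisfies $y_l\le1+\Lambda\sum_{k<l}h_ky_k$. Its value $F$ therefore satisfies

$$1+\Lambda F\le\prod_l(1+\Lambda h_l)\le(1+\Lambda/n)^n .$$

Using $F\le V$ and $\log(1+x)\le x-x^2/(2+2x)$ for $x\ge0$, we obtain

$$e^{-2\epsilon}\le1-\epsilon\le\frac FV\le\frac{1+\Lambda F}{1+\Lambda V}\le\exp\Big(-\frac{\Lambda^2}{2(n+\Lambda)}\Big).$$

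This gives the stated inequality. □

**Example 1.** An ordinary Lipschitz condition would not suffice in Theorem 2(ii). In Proposition 2, replace $c$ by $\max\{\varrho-t,0\}$ with $\varrho=e^{-\Lambda/4}$. Then $V\ge\frac12\varrho^2e^{\Lambda(1-\varrho)}$ is exponentially large. On a uniform partition with $n\le e^{\Lambda/4}$, all rounded values of $c$ are zero, so $V(\mathrm P_n)=0$.

**Remark 2.** The bound $\varepsilon_n$ of [6] does not establish Theorem 2(i), even when the difficulty in Remark 1 is absent. Take $p=1$, $q=2$, $B^{(0)}=\widehat B=(1,1)$, $\gamma^{(B)}=1$, $c=1$, $K=0$ and the certain profit $a(t)=(1-t,t)$. Use $n\ge2$ equal cells. In the first and last cells, the optimal dual price is $(1-1/n)/2$, and the ratios in formula (58) of [6] are $(1,0)$ and $(0,1)$, respectively. Their minima in formula (91) there are zero. Formulas (96)–(98) and (115) of [6] then give $\varepsilon_n\ge1/4$ for every $n\ge2$.

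## 6. Computational Procedure and Its Complexity

We now consider finitely described data that may tend to zero at breakpoints. We speak of *Bernstein data of degree $L\ge1$* if, on each piece $(d,d')$, each data function is a nonnegative combination of

$$(t-d)^k(d'-t)^{L-k},\qquad0\le k\le L .$$

Kernels are nonnegative combinations of products of such terms in $t$ and $s$. The input lists, as rational numbers in binary, all coefficients, the breakpoints, the budgets and the bounds $\zeta,\nu,\tau$. It also contains $\sigma$ under (H2), or $c_0$ and $Z$ under (H3).

Given tolerances $\epsilon,\epsilon_0\in(0,1)$, the procedure is as follows.

- **Step 1.** Round $Z$ up to an integer. Choose a rational $f$ between one half of $\min\{1,\epsilon_0/\kappa\}$ and this minimum, including $c_0$ in the minimum under (H3). Put $\xi=f/(qZ)$.
- **Step 2.** From the coefficients, compute a bound $R\ge2$ for all first derivatives of the data. Put $J=\lceil\log_2(R/\xi)\rceil$. Choose an integer $m$ of order $rL^2Jp^2g^2/\epsilon$, with a sufficiently large absolute constant.
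- **Step 3.** In a piece of length $H$, place nodes at the distances $\varrho((1+1/m)^j-1)$ from each end, for $0\le j\le mJ$. Choose $\varrho$ so that the last distance is $H/2$.
- **Step 4.** Let $\varphi^*$ be the value of a data function at the center of a cell or rectangle. For $a,c,K$, use the constant $\max\{0,\varphi^*-4L(\varphi^*+\xi)/m\}$. For $B$, use $\varphi^*+4L(\varphi^*+\xi)/m$, or zero if the polynomial is zero.
- **Step 5.** Solve $(\mathrm P_n)$ and return the corresponding step function.

**Theorem 3.** *For Bernstein data satisfying (H1) and either (H2) or (H3), the procedure returns a feasible solution with value at least $(1-\epsilon)V-\epsilon_0$.*

*(i) Under (H2), the running time is polynomial in the input length, $1/\epsilon$, $\log(1/\epsilon_0)$ and $\nu/\sigma$.*

*(ii) Under (H3), it is polynomial in the input length, $1/\epsilon$ and $\log(1/\epsilon_0)$. Moreover, a feasible solution with value at least $(1-\epsilon)V$ can be computed in time polynomial in the input length and $1/\epsilon$.*

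**Proof.** Let $d(t)$ be the distance from $t$ to the ends of its piece. Each Bernstein term has logarithmic derivative at most $L/d(t)$ in absolute value. Hence, $d(t)|\partial_t\varphi|\le L\varphi$. Since $(1+1/m)^m\ge2$, we have $\varrho\le2^{-J}\le\xi/R$, so that $\varrho|\partial_t\varphi|\le\xi$. Adding these inequalities gives

$$|\partial_t\log(\varphi+\xi)|\le\frac L{d(t)+\varrho}.$$

The same holds in the variable $s$.

The integral of the right-hand side is at most $L/m$ over a cell and at most $2LJ$ over a piece. The second fact gives $b\le CrLJ$. The first shows that $\varphi+\xi$ varies by a factor of at most $e^{2L/m}$ on a cell or rectangle, so Step 4 rounds conservatively. Each piece has $2mJ$ cells, and neighboring lengths have ratio at most $1+1/m$. The discretization is therefore $(CL/m,\xi)$-fine. By the choice of $m$, the number $\varepsilon$ in Theorem 1 is at most $\epsilon$. The guarantee follows from (10) and Proposition 1.

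The numbers $g$, $J$, $m$ and $n=2rmJ$ are polynomial in the stated parameters. So are the bit lengths of the nodes and the rounded coefficients. Linear programs with rational data can be solved in polynomial time [14], which proves the bounds on the running time.

For the last assertion, compute a rational bound $\bar B$ for the entries of $B^1$. Under (H3), the constant solution $z^\circ$ with components $c_0/(1+q\bar B)$ is feasible. Its value $F(z^\circ)$ is a rational number that can be computed in polynomial time. If it is zero, then $a^\alpha=0$ almost everywhere for some $\alpha$, and $V=0$. Otherwise, run the procedure with the tolerances $\epsilon/2$ and $\epsilon\min\{1,F(z^\circ)\}/2$. □

Part (ii) applies, for example, when $c\ge c_0$ and the constraints include capacities $z_j\le Z$. The horizon and the ratio $\nu/\sigma$ may then be exponential in the input length. The next theorem shows that the bound $Z$ cannot be omitted from the input in (ii), and that $\nu/\sigma$ cannot be replaced by its logarithm in (i), unless P = NP. It is stated for $\log V$, so the difficulty is not caused by the length of the output.

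**Theorem 4.** *Consider problems without uncertainty, with $p=q$, $a=\mathbf 1$, $B=I+\mathbf 1\mathbf 1^\top$, and constant rational $c\ge\mathbf 1$ and $K\ge0$. It is NP-hard to compute $\log V$ within the additive error $1/(1000q^3)$.*

**Proof.** Given a graph with $E\ge1$ edges and an integer $1\le k\le E$, it is NP-complete to decide whether some cut has at least $k$ edges [15]. Number the vertices $1,2,\dots$, put $M=14E$, and define

$$\Phi(t)=\sum_{\text{edges }\{u,v\}}\cos(M^ut)\cos(M^vt).$$

A multilinear function attains its minimum over a cube at a vertex. Hence, if no such cut exists, then $\Phi\ge E-2k+2$ everywhere.

If such a cut exists, let $S$ be one of its sides and put $t^*=\pi\sum_{v\in S}M^{-v}\le1/2$. Since $M$ is even, $M^vt^*$ is within $\pi/(M-1)$ of $\pi$ modulo $2\pi$ for $v\in S$, and within the same distance of $0$ for $v\notin S$. Therefore,

$$\Phi(t^*)\le E-2k+\frac{2\pi E}{M-1}\le E-2k+\frac12.\tag{12}$$

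We next express $\Phi$ through a linear system. Let $w(t)\in\mathbb R^{4E}$ consist of the pairs $(\cos\lambda t,\sin\lambda t)$ for the $2E$ frequencies $\lambda=M^u\pm M^v$. Then $\dot w=\Omega w$, where $\Omega$ is an integer matrix with skew-symmetric $2\times2$ diagonal blocks. Also, $\Phi=\phi\cdot w$ for some $\phi\in\{0,\frac12\}^{4E}$. Put $q=4E+3$ and

$$\chi(t)=\big(1,\ \ \mathbf 1+w(t),\ \ \Phi(t)-E+2k-2,\ \ 6E-\mathbf 1\cdot w(t)-\Phi(t)\big)\in\mathbb R^q .$$

Only the next-to-last coordinate, which we call the *test coordinate*, can be negative, and $\chi(0)\ge0$. The coordinates have the constant sum $m_0=9E+2k-1\le3q$.

For $x=(x_0,\bar x,x_*,x_{**})$, define

$$Ax=\big(0,\ v,\ \phi\cdot v,\ -(\mathbf 1+\phi)\cdot v\big),\qquad v=\Omega(\bar x-x_0\mathbf 1).$$

Then $\dot\chi=A\chi$ and $\mathbf 1^\top A=0$. The vector $e^{tA}x-x$ has the same form as $Ax$, with $v=(e^{tΩ}-I)(\bar x-x_0\mathbf 1)$. For this $v$, we have $\|v\|_1\le3q\|x\|_1$, and consequently

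$$\|e^{tA}x\|_1\le10q\|x\|_1\quad\text{for all }t.\tag{13}$$

Choose an integer $\mu\ge\max\{2,\|A\|_{1\to1},2\sup|\dot\Phi|\}$ of polynomial bit length. Define

$$K=\mu B+A\ge0,\qquad c=B\chi(0)\ge\mathbf 1 .$$

Since $BA=A$, we have $B^{-1}K=\mu I+A$.

Let $z$ be feasible. Put

$$x(t)=c+\int_0^tKz(s)\,ds,\qquad y=e^{-\mu t}B^{-1}x,\qquad u=e^{-\mu t}B^{-1}(x-Bz).$$

Then

$$y-u=e^{-\mu t}z\ge0,\qquad\dot y=Ay-(\mu I+A)u,\qquad y(0)=\chi(0).\tag{14}$$

Because $x-Bz\ge0$ and $B^{-1}=I-\mathbf 1\mathbf 1^\top/(q+1)$, we have

$$\|u\|_1\le2(q+1)\,\mathbf 1\cdot u\le4q\,\mathbf 1\cdot u .$$

Let $W=\mu\int_0^1\mathbf 1\cdot u\,dt\ge0$. By (14), $\mathbf 1\cdot y(1)=m_0-W$. The derivative of $\mathbf 1\cdot B^{-1}x$ is $\mu\,\mathbf 1\cdot z$. With $V_0=m_0(e^\mu-1)/\mu$, it follows that

$$F(z)=V_0-\frac{e^\mu W}\mu\le V_0\Big(1-\frac W{m_0}\Big).\tag{15}$$

We consider two cases.

- Suppose that no cut has $k$ or more edges. Then $\chi\ge0$, and $z=e^{\mu t}\chi$ satisfies all constraints with equality. Thus, $V=V_0$.
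- Suppose that such a cut exists. By (12) and the choice of $\mu$, the test coordinate of $\chi$ is at most $-1$ on $[t^*,t^*+1/\mu]\subset[0,1]$. Variation of constants in (14), together with (13), gives $\|y-\chi\|_1\le80q^2W$ on $[0,1]$. Since $y-u\ge0$, we obtain $1\le80q^2W+\|u(t)\|_1$ on $[t^*,t^*+1/\mu]$. Averaging over this interval gives $1\le84q^2W$. By (15), $V\le V_0\big(1-1/(252q^3)\big)$.

The number $\log V_0$ can be computed within $1/(2000q^3)$ in polynomial time. An approximation of $\log V$ within $1/(1000q^3)$ therefore distinguishes the two cases. □

## 7. Conclusions

For nonnegative, piecewise log-Lipschitz data, a linear program of the same size as that in [6] has a relative error that is quadratic, rather than exponential, in $\nu T/\sigma$. This order is optimal for step functions. When the right-hand sides are bounded away from zero and an optimal solution is bounded, Levinson's condition is unnecessary and the magnitudes of the data enter only through logarithms. For Bernstein data with a given bound on the solution, this yields a fully polynomial approximation scheme. Theorem 4 shows that the given bound is needed unless P = NP.

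Two questions remain open. We do not know whether the factor $p^2$ is necessary. We also do not know whether Theorem 3(ii) extends to bounded problems satisfying (H2) in which some right-hand sides vanish.
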